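# A short proof of ranking consistency for heavy tailed, ultra high dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Hall (2012) showed that, after a bounded transformation of the data, correlation ranking separates strong features from weak ones in exponentially high dimension, whatever the tails of the distributions. We give a short, self-contained proof which does not estimate any correlation coefficient. The order of the features is read from the sign of a statistic with no denominator, and that sign is controlled by three averages of a single form. The proof gives an explicit bound for every sample size, and the resulting constant in the permitted growth of dimension is optimal up to an absolute factor. The same argument shortens the proofs of their two theorems contrasting transformed and untransformed data.

**Keywords:** Correlation; exponential inequality; feature ranking; heavy tail; robustness; variable screening.

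**Short title.** Ranking by transformed correlation.

## 1 Introduction

When the number of features, $p$, far exceeds the sample size, $n$, it is common to screen the features by their empirical correlations with a response. Heavy tails make this unreliable, because some irrelevant feature is likely to have an outlier in the same position as an outlier of the response. One remedy is to apply a bounded function to all the data first.

The main theorem of Delaigle and Hall (2012), their Theorem 3.1, justifies this remedy. It states that features whose transformed correlations are sufficiently well separated are ranked in the right order, even when $p$ grows exponentially. No assumption is made about tails or about dependence among features.

Their proof applies Bernstein's inequality to five averages: the first and second moments of a feature, the same two moments of the response, and the mixed moment. These five bounds must then be converted into a deviation bound for the correlation, a ratio with two random square roots in its denominator. The conversion is left to the reader.

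In this paper we show that the conversion is unnecessary. The empirical standard deviation of the response is common to all features, so it need not be estimated. The standard deviation of a feature can be moved to the other side of a comparison with a threshold. What remains is a question about a sign, which the triangle inequality settles. Three averages per feature suffice, and one line of calculation bounds all of them. The complete proof is in section 5.1, and its only probabilistic tools are Markov's inequality and the union bound.

Section 2 describes the methods and earlier work. Section 3 states the main theorem and two companion results on a model with outliers. In section 4 we show by example that two qualifications, which are not explicit in the original statements, are needed. Section 5 contains the proofs.

## 2 Ranking methods

### 2.1 Ranking based on correlation

For $x,y\in\mathbb R^n$, write $\bar x$ for the average of the entries of $x$, and $xy$ for the entrywise product. Put
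$$
s(x,y)=\overline{xy}-\bar x\,\bar y,\qquad s(x)=s(x,x)^{1/2}.
$$
The empirical correlation of $x$ and $y$ is $s(x,y)/\{s(x)s(y)\}$, taken to be zero if either vector is constant.

The data are pairs $(X_i,Y_i)$, $1\le i\le n$, with $X_i=(X_{i1},\ldots,X_{ip})$ and $Y_i$ real. Let $\widehat\rho_j$ be the empirical correlation of $(X_{ij})_{i\le n}$ and $(Y_i)_{i\le n}$. The screening method of Fan and Lv (2008) lists the features in decreasing order of $|\widehat\rho_j|$. Li *et al.* (2012) study a robust alternative based on Kendall's tau.

### 2.2 Ranking based on transformed data

Given a bounded function $\Psi$, put
$$
U_{ij}=\Psi(X_{ij}),\qquad Z_i=\Psi(Y_i),\qquad \omega_j=\operatorname{corr}(U_{1j},Z_1),
$$
and let $\widehat\omega_j$ be the empirical correlation of $(U_{ij})_{i\le n}$ and $(Z_i)_{i\le n}$. The transformation method lists the features in decreasing order of $|\widehat\omega_j|$. For either method we denote the list by $\widehat\jmath_1,\ldots,\widehat\jmath_p$, with ties broken arbitrarily. See Huber (1981, section 8.3) and Raymaekers and Rousseeuw (2021) for correlations of this type.

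The usual route to a ranking theorem is to prove first that every empirical correlation is close to its population value. This is the route of Delaigle and Hall (2012). For bounded data, Santos *et al.* (2021, section 4.3) derive explicit intervals for a correlation by applying Hoeffding's inequality to the same five moments. Uniform bounds for sub-Gaussian data are given by Bien (2016, Lemma 4) and Sanyal and Prempeh (2026, Lemma A.1).

The devices that let us avoid such a bound are classical. Fan and Lv (2008) already use a score in which the response is not rescaled. Turning a statement about a ratio into one about a difference is the idea behind Fieller's (1954) confidence sets. Our exponential bound is the standard Bernstein–Chernoff calculation; see Boucheron *et al.* (2013, chapter 2). Our contribution is the shorter argument obtained by combining them.

## 3 Theoretical properties

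### 3.1 Performance of ranking based on transformed correlation

We assume that, for constants $M$ and $v>0$:

$$\Psi\text{ is measurable and }\sup|\Psi|\le M; \tag{3.1}$$

$$\operatorname{var}(Z_1)\ge v,\quad\text{and}\quad \operatorname{var}(U_{1j})\ge v\ \text{ for }1\le j\le p; \tag{3.2}$$

$$\text{the }n\text{ pairs }(X_i,Y_i)\text{ are independent with a common law, which may vary with }n. \tag{3.3}$$

These are the conditions of Delaigle and Hall (2012), except that $\Psi$ need not be monotone. Put $K=2M/v^{1/2}$. For $0\le\alpha<\beta$, define
$$
\mathcal J_1=\{j:|\omega_j|\le\alpha\},\qquad \mathcal J_2=\{j:|\omega_j|\ge\beta\}.
$$

**Theorem 3.1.** *Assume* (3.1)–(3.3). *For every $n$ and $p$, the transformation method ranks every index in $\mathcal J_2$ ahead of every index in $\mathcal J_1$, except on an event of probability at most*
$$
6p\,\exp\Big\{-\frac{n(\beta-\alpha)^2}{256K^2}\Big\}. \tag{3.4}
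$$
*In particular, let $\alpha=c_1n^{-1/2}\lambda_n$ and $\beta=c_2n^{-1/2}\lambda_n$, where $0<c_1<c_2$ and $\lambda_n\to\infty$. The exceptional probability tends to zero if*
$$
p=O\{\exp(C\lambda_n^2)\},\qquad 0<C<C_0=\frac{v\,(c_2-c_1)^2}{1024\,M^2}. \tag{3.5}
$$

The second assertion is Theorem 3.1 of Delaigle and Hall (2012), with an explicit constant. For example, a gap $\beta-\alpha$ of order $n^{-b}$, where $b<\frac12$, allows $\log p$ to be of order $n^{1-2b}$. To order several classes of features, add the bounds (3.4) for the successive gaps.

**Remark 1.** The original statement describes $C$ as depending on $\sup|\Psi|$ and the variance bounds. It must also depend on $c_2-c_1$. Indeed, section 4.1 shows that the conclusion can fail for every $C>512\,C_0$.

### 3.2 Comparison with ranking based on untransformed data

Delaigle and Hall (2012) compare the two methods in the following model. Let $Q$ be a bounded, nondegenerate random variable with zero mean and a fixed distribution, and let the $Q_{ij}$ be independent copies of $Q$. Let $I_1,\ldots,I_p$ be uniform on $\{1,\ldots,n\}$, independent of each other and of the $Q_{ij}$. With $p\ge2$ and $0<b<\frac12$, put
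$$
X_{ij}=\begin{cases}n^a&\text{if } i=I_j,\\ Q_{ij}&\text{otherwise,}\end{cases}
\qquad\quad Y_i=X_{i1}+n^{-b}X_{i2}. \tag{3.6}
$$
A correct ranking begins with the indices 1 and 2, in that order.

**Theorem 3.2.** *Assume* (3.6), *with $\frac14<a<\frac12$ and $b>1-2a$, and rank by $|\widehat\rho_j|$. There is a constant $C>0$, depending only on the distribution of $Q$, such that if $p/n\to\infty$ and $p=O\{\exp(Cn)\}$, then $P(\widehat\jmath_1=1)\to1$ and $P(\widehat\jmath_2=2)\to0$.*

This contains their Theorem 3.3, which also requires $b<2(1-2a)$ and $p=O\{\exp(Cn^{4a-1})\}$.

**Theorem 3.3.** *Assume* (3.6), *with any $a$, and rank by $|\widehat\omega_j|$. Let $\Psi$ be bounded and strictly increasing, with a bounded derivative satisfying $E\Psi'(Q)>0$. There is a constant $C>0$, depending only on $\Psi$ and the distribution of $Q$, such that if $p=O\{\exp(Cn^{1-2b})\}$, then $P(\widehat\jmath_1=1,\ \widehat\jmath_2=2)\to1$.*

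**Remark 2.** Theorem 3.3 corresponds to their Theorem 3.4, and uses one derivative of $\Psi$ rather than two. The condition $E\Psi'(Q)>0$ is used in their proof but is absent from their statement. It holds whenever $\Psi'>0$ everywhere, as for the normal distribution function, and section 4.2 shows that it cannot be omitted. We do not revisit their separate result on mean differences, where there is no random denominator to remove.

## 4 Illustrations

The examples below support Remarks 1 and 2. They are not used in the proofs of the theorems.

### 4.1 Dependence of the constant on the gap

Take $\Psi(x)=\max\{-1,\min(x,1)\}$, so that $M=1$. Fix $v\in(0,1]$ and
$$
C>512\,C_0=\tfrac12\,v(c_2-c_1)^2.
$$
For the moment hold $\lambda>0$ fixed, and let $p=\lceil\exp(C\lambda^2)\rceil$.

Let $Y_i$ equal $1$ or $-1$ with probability $v/2$ each, and $0$ otherwise. Put $X_{ij}=Y_i\epsilon_{ij}$, where the $\epsilon_{ij}\in\{-1,1\}$ are independent of each other and of the $Y_i$. Give them mean $c_2n^{-1/2}\lambda$ for $j=1$, and mean $c_1n^{-1/2}\lambda$ for $j\ge2$. All the variances in (3.2) equal $v$, and $\omega_j=E\epsilon_{1j}$. Thus $\mathcal J_2=\{1\}$ and $\mathcal J_1=\{2,\ldots,p\}$.

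The sample means of the response and of each feature are $O_p(n^{-1/2})$. Hence, up to an error $O_p(n^{-1})$, $\widehat\omega_j$ is the average of $\epsilon_{ij}$ over those $i$ with $Y_i\ne0$. By the central limit theorem, $P(\widehat\jmath_1=1)$ converges as $n\to\infty$ to
$$
\pi(\lambda)=P\Big(|N_1+c_2v^{1/2}\lambda|>\max_{2\le j\le p}|N_j+c_1v^{1/2}\lambda|\Big),
$$
where the $N_j$ are independent standard normal variables. As $\lambda\to\infty$,
$$
\lambda^{-1}\max_{2\le j\le p}N_j\to(2C)^{1/2}>(c_2-c_1)v^{1/2}
$$
in probability, and so $\pi(\lambda)\to0$. Letting $\lambda=\lambda_n$ diverge sufficiently slowly, we obtain $P(\widehat\jmath_1=1)\to0$, although (3.1)–(3.3) hold and $p=O\{\exp(C\lambda_n^2)\}$.

### 4.2 A transformation with vanishing derivative

In (3.6), let $Q=\pm1$ with equal probabilities, and take $a=\frac38$, $b=\frac13$, $p=n^2$ and
$$
\Psi(x)=\int_0^x(1-w^2)^2e^{-w^2}\,dw.
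$$
This function is bounded and strictly increasing, with two bounded derivatives. All the stated hypotheses of Theorem 3.4 of Delaigle and Hall (2012) hold.

However, $\Psi$ is odd and $\Psi'(\pm1)=0$. Away from the outliers we therefore have $U_{ij}=\Psi(1)Q_{ij}$ and $Z_i=\Psi(1)Q_{i1}+O(n^{-2/3})$. It follows that, for each fixed $j$,
$$
\widehat\omega_j=\frac1n\sum_{i=1}^nQ_{ij}Q_{i1}+O_p(n^{-2/3}).
$$
Thus $\widehat\omega_1\to1$ in probability. For fixed $m$, the variables $n^{1/2}\widehat\omega_2,\ldots,n^{1/2}\widehat\omega_{m+1}$ converge jointly to independent standard normal variables. Hence $\limsup P(\widehat\jmath_2=2)\le1/m$ for every $m$, and so $P(\widehat\jmath_2=2)\to0$.

## 5 Technical arguments

### 5.1 Proof of Theorem 3.1

We may assume that $\beta\le1$, since otherwise $\mathcal J_2$ is empty. Put $t=(\beta-\alpha)/8$. Let $u_j$ and $z$ be the vectors $(U_{ij})_{i\le n}$ and $(Z_i)_{i\le n}$, standardised by their population means and standard deviations. This changes no correlation, and all entries are now at most $K$ in absolute value.

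*Step 1: three averages.* Let $g$ be $z$, or $u_j$, or the constant vector $(K,\ldots,K)$. The entries $H_i$ of $u_jg$ are independent and identically distributed, with $|H_i|\le K^2$ and $EH_i^2\le K^2$. Put $h=t/(2K^2)$, so that $h|H_i-EH_i|\le t\le1$. By Markov's inequality, and because $e^x\le1+x+x^2$ for $|x|\le1$,
$$
P\{\pm(\bar H-EH_1)\ge t\}\le e^{-nht}(1+h^2K^2)^n\le e^{-nt^2/(4K^2)}
$$
for each choice of sign. So, outside an event of probability at most (3.4), we have for every $j$
$$
|\overline{u_jz}-\omega_j|<t,\qquad |\overline{u_j^2}-1|<t,\qquad K|\bar u_j|<t.
$$
Since $|\bar z|$ and $|\bar u_j|$ are at most $K$, it follows that
$$
|s(u_j,z)-\omega_j|<2t,\qquad |s(u_j)^2-1|<2t. \tag{5.1}
$$

*Step 2: a sign.* Put $r=(\alpha+\beta)/2\le1$ and
$$
D_j=|s(u_j,z)|-r\,s(u_j)=s(u_j)\,\{s(z)\,|\widehat\omega_j|-r\}.
$$
Note that $|s(u_j)-1|\le|s(u_j)^2-1|$. By (5.1) and the first expression for $D_j$,
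$$
\big|D_j-(|\omega_j|-r)\big|<4t=\tfrac12(\beta-\alpha).
$$
Hence $D_j>0>D_k$ whenever $j\in\mathcal J_2$ and $k\in\mathcal J_1$. By the second expression,
$$
s(z)\,|\widehat\omega_j|>r>s(z)\,|\widehat\omega_k|,
$$
and so $|\widehat\omega_j|>|\widehat\omega_k|$.

Finally, under (3.5) the bound (3.4) equals $6p\exp(-C_0\lambda_n^2)$, which tends to zero. $\square$

**Remark 3.** For use below we record what each step proves. Neither uses the mean or the variance of the entries of $z$.

(i) Suppose that the $n$ pairs of corresponding entries of $u$ and $z$ are independent and identically distributed, and that all entries are bounded in absolute value by some constant $K$. Suppose that the entries of $u$ have mean 0 and variance 1, and put $\theta=E(\overline{uz})$. Then, for $0<t\le1$, both $|s(u,z)-\theta|$ and $|s(u)^2-1|$ are less than $2t$, except with probability at most $6\exp\{-nt^2/(4K^2)\}$.

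(ii) Let $u_1,\ldots,u_p,z$ be any vectors, let $\theta_1,\ldots,\theta_p$ be any numbers, and let $0\le\alpha<\beta\le1$. Suppose that $|s(u_j,z)-\theta_j|$ and $|s(u_j)^2-1|$ are less than $(\beta-\alpha)/4$ for all $j$. Then ranking by absolute empirical correlation with $z$ puts each $j$ with $|\theta_j|\ge\beta$ ahead of each $k$ with $|\theta_k|\le\alpha$.

### 5.2 Proof of Theorem 3.2

Let $\sigma^2=\operatorname{var}(Q)$, and let $K$ now be a bound for $|Q|/\sigma$. Write $q_j$, $x_j$ and $y$ for the vectors with $i$th entries $Q_{ij}/\sigma$, $X_{ij}/\sigma$ and $Y_i/\sigma$. Put $\eta=n^{2a-1}/\sigma^2$. The assumptions on $a$ and $b$ give
$$
\eta\to0,\qquad n\eta^2\to\infty,\qquad n^{a-1}+n^{-b}=o(\eta).
$$
All remainder bounds below are nonrandom and uniform in the indices.

With $e_i$ denoting the $i$th unit vector, we have $x_j=q_j+\{n^a/\sigma+O(1)\}e_{I_j}$. Also $s(e_i,q_k)=O(n^{-1})$ and $s(e_i,e_l)=n^{-1}1\{i=l\}-n^{-2}$. Bilinearity therefore yields
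$$
s(x_j,x_k)=s(q_j,q_k)+\eta\,1\{I_j=I_k\}+O(n^{a-1}).
$$
In particular $s(x_j,x_2)=O(1)$. Since $y=x_1+n^{-b}x_2$, we obtain
$$
s(x_j,y)=s(q_j,q_1)+\eta\,1\{I_j=I_1\}+o(\eta),\qquad s(x_j)^2=s(q_j)^2+o(1). \tag{5.2}
$$

Take $C<1/(400K^2)$, and apply (i) to every pair $(q_j,q_1)$ with $t=1/10$. Here $\theta_j=1\{j=1\}$. By (5.2), with probability tending to 1, all the errors $|s(x_j,y)-\theta_j|$ and $|s(x_j)^2-1|$ are at most $\frac15+o(1)$, which is eventually less than $\frac14$. Now (ii), with $\alpha=0$ and $\beta=1$, gives $P(\widehat\jmath_1=1)\to1$.

Next, the probability that $I_2\ne I_1$, and that $I_J=I_1$ for some $J\ge3$, is
$$
(1-n^{-1})\{1-(1-n^{-1})^{p-2}\}\to1.
$$
Condition on any such values of $I_1,\ldots,I_p$, and take the least such $J$. The conditioning does not change the law of the $q_j$. Apply (i) to $(q_2,q_1)$ and $(q_J,q_1)$ with $t=\eta/10$. By (5.2), except with conditional probability at most $12\exp\{-n\eta^2/(400K^2)\}\to0$,
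$$
|s(x_2,y)|\le\{\tfrac15+o(1)\}\eta,\qquad s(x_J,y)\ge\{\tfrac45-o(1)\}\eta,
$$
and both $s(x_2)$ and $s(x_J)$ equal $1+o(1)$. Thus, with probability tending to 1, both 1 and $J$ are ranked ahead of 2. Hence $P(\widehat\jmath_2=2)\to0$. $\square$

### 5.3 Proof of Theorem 3.3

After an increasing affine change of $\Psi$, we may assume that $E\Psi(Q)=0$ and $E\{\Psi(Q)^2\}=1$. Put $K=\sup|\Psi|$. First leave out the outliers: let $u_j$ and $z$ have $i$th entries $\Psi(Q_{ij})$ and $\Psi(Q_{i1}+n^{-b}Q_{i2})$, and put $\theta_j=E(\overline{u_jz})$.

By independence, $\theta_j=0$ for $j\ge3$. By dominated convergence, $\theta_1\to1$ and
$$
n^b\theta_2=E\Big[\Psi(Q_{12})\,n^b\{\Psi(Q_{11}+n^{-b}Q_{12})-\Psi(Q_{11})\}\Big]\to\gamma,
$$
where $\gamma=E\{Q\Psi(Q)\}\,E\Psi'(Q)$. Since $EQ=0$, the first factor equals $E[Q\{\Psi(Q)-\Psi(0)\}]$, which is positive by strict monotonicity. So $\gamma>0$, and $0<2\theta_2\le\min(\theta_1,1)$ for large $n$.

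Take $C<\gamma^2/(400K^2)$, and apply (i) to every pair $(u_j,z)$ with $t=\theta_2/10$. With probability tending to 1, all the errors $|s(u_j,z)-\theta_j|$ and $|s(u_j)^2-1|$ are less than $\theta_2/5$.

Restoring the outliers alters at most one entry of each $u_j$ and at most two entries of $z$, and all entries remain bounded by $K$. Each error therefore changes by $O(n^{-1})=o(\theta_2)$, uniformly in $j$, and stays below $\theta_2/4$ for large $n$.

Now apply (ii) twice. With $(\alpha,\beta)=(0,\theta_2)$ it puts 1 and 2 ahead of all other indices. With $(\alpha,\beta)=(\theta_2,2\theta_2)$ it puts 1 ahead of 2. $\square$
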